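\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\L{\mathcal{L}}
\def\I{\mathcal{I}}
\def\one{\mathbf{1}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[$k$-Step Lifts]{Bounds on Lifts That Agree with a Markov Chain for $k$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \textit{lift} of a Markov chain is a chain on a larger space whose projection, in stationarity, has the same law as the original chain over one step. Lifts can mix much faster than the original chain. We ask how much of this gain survives when the laws must agree over $k$ consecutive steps. We consider $\frac12$-lazy reversible chains, on discrete or continuous state spaces, whose moves have density at most $1/\pi_*$ with respect to the stationary distribution. We show that the best possible mixing time is $\min(\tau,k/\Phi_k)$ up to a factor $O(\log(2/\pi_*))$, where $\tau$ is the original mixing time and $\Phi_k$ is the conductance of the $k$-step kernel. The logarithm cannot be removed in general. In particular, agreement for $k$ steps costs at most a factor $O(\sqrt k\log(2/\pi_*))$ over the best ordinary lift. A refinement in terms of the conductance profile interpolates between the Leighton--Rao bound for lifts and the average conductance bound for the chain itself. For the walk with step size $c$ on the circle, it gives the exact order $\min(\sqrt k/c,c^{-2})$.
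\end{abstract}

\maketitle

\section{Introduction}

The cost of sampling from a distribution $\pi$ by Markov chain Monte Carlo is governed by the mixing time $\tau$ of the chain that is used. Reversible chains often mix slowly because they move diffusively. Diaconis, Holmes and Neal \cite{DHN} showed that giving the walk on the cycle $\mathbb Z_n$ a persistent direction reduces its mixing time from order $n^2$ to order $n$. Chen, Lov\'asz and Pak \cite{CLP} placed this example in a general framework. They call a chain on a larger space a \textit{lift} if its stationary projection makes each transition with the same frequency as the original chain.

For a finite chain with conductance $\Phi$, the results of \cite{CLP} and the multicommodity flow theorem of Leighton and Rao \cite{LR} show that the best mixing time $\widehat\tau_1$ of a lift satisfies
\begin{equation}\label{EqCLP}
\frac{1}{C\Phi}\le\widehat\tau_1\le\frac{C}{\Phi}\log\frac{1}{\min_x\pi(x)},
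\end{equation}
where mixing times are defined through stopping rules. By Cheeger's inequality, a lift can therefore gain at most a square root, up to a logarithm. Ramanan and Smith \cite{RS} carried this last statement over to a class of chains on continuous spaces. They did so by replacing $\min_x\pi(x)$ with a quantity $\pi_*$ that measures how spread out a single move is. Later work has studied the size of lifts \cite{JSS} and the effect of relaxing the definition \cite{AST}.

In \cite{CLP} and \cite{RS}, the projection is compared with the original chain over a single step. Over longer periods the two can look very different: the walk of \cite{DHN} almost never turns around, so two steps are enough to expose it. At the other extreme, a lift that matched the original chain over every time horizon could not mix faster at all. What happens in between? Call a lift a \textit{$k$-step lift} if its stationary projection has exactly the law of the original chain over $k$ consecutive steps, and let $\widehat\tau_k$ be the best mixing time of such a lift. Then $\widehat\tau_1\le\widehat\tau_2\le\dots\le\tau$. We have not found this sequence studied before.\footnote{The ``second-order lifts'' of diffusions in \cite{EL} are a different notion. Related in spirit are the walks with $k$-wise independent increments of \cite{BKR}, which can behave very differently from simple random walk.}

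A simple example suggests that some gain should remain. For a random walk on a cycle, draw $k$ increments once and then reuse them periodically. Any $k$ consecutive increments are independent, yet the walk drifts at a speed of order $1/\sqrt k$. This trick depends on the group structure, but we show that its conclusion is general. For lazy reversible chains with $\pi_*>0$ (Assumption \ref{Asm}), Theorem \ref{ThmMain} gives
\begin{equation}\label{EqIntro}
\frac18\min\Big(\tau,\frac{k}{\Phi_k}\Big)\le\widehat\tau_k\le C\log\Big(\frac2{\pi_*}\Big)\min\Big(\tau,\frac{k}{\Phi_k}\Big),
\end{equation}
where $\Phi_k$ is the conductance of the $k$-step kernel. For the same chains, Theorem \ref{ThmRoot} shows that $\widehat\tau_k\le C\sqrt k\log(2/\pi_*)/\Phi$. This has the form of \eqref{EqCLP} when $k=1$, and the form of Cheeger's bound on $\tau$ when $k\approx\Phi^{-2}$. In both theorems the logarithm in the upper bound is refined to an integral over the conductance profile. Even for $k=1$, we have not found this refinement, or an upper bound in terms of $\pi_*$ on continuous spaces, in the literature. As in \cite{CLP}, the lifts are built from global information about the chain, and we make no claim that they are efficient to simulate.

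The lower bound in \eqref{EqIntro} is short, and the work is in the upper bound. One could try to apply \eqref{EqCLP} to the chain formed by $k$ consecutive states. Its smallest stationary probability is typically exponentially small in $k$, so the logarithm would cost an extra factor $k$ even on a finite space. One could instead lift the $k$-step kernel, but this gives no control over a time window that straddles two blocks of $k$ steps. We therefore replace multicommodity flows with \textit{steered walks}. These may use their history, but only to raise the probability of each move by a factor of at most two, and they must keep the marginal $\pi$. Our main technical result says that a steered walk can forget its starting point at a rate that is linear, rather than quadratic, in the conductance. Because the bias is bounded, the resulting paths can be completed to an exact $k$-step lift.

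Several ingredients come from earlier work. Following long paths with part of the stationary flow, and then filling in the remainder, is the idea of \cite{CLP}. Steered walks are relatives of the biased walks of \cite{ABKLP,OSS}, which have been studied mainly for occupation, hitting and cover times. Routing by greedily decreasing a quadratic potential goes back to Awerbuch and Leighton \cite{AL}. The use of profiles follows \cite{LK,MP,GMT}, and the inequality $\Phi_k\ge C^{-1}\min(1,\sqrt k\,\Phi)$ is due to Kwok and Lau \cite{KL} for finite graphs.

Section \ref{SecMain} contains definitions and statements. Section \ref{SecSteer} proves the bound for steered walks. Section \ref{SecLift} turns steered walks into lifts, and Section \ref{SecDerive} deduces the two main theorems. Appendix \ref{AppExp} shows that the logarithm in the upper bounds is needed, and Appendix \ref{AppCircle} treats the walk on the circle.

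\section{Notation, Definitions and Main Results}\label{SecMain}

\subsection{Notation and Definitions}

The letter $C$ denotes a universal constant whose value may change from line to line. Throughout, $\Omega$ is a standard Borel space, $\pi$ is a probability measure on $\Omega$ that is not a point mass, and $K$ is a transition kernel that is reversible with respect to $\pi$. We write $\L(X)$ for the law of $X$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. Densities on $\Omega$ are taken with respect to $\pi$.

The \textit{mixing time} $\tau$ of $K$ is the least $t\ge1$ such that $\|K^t(x,\cdot)-\pi\|_{TV}\le\frac14$ for all $x$ outside a $\pi$-null set. Mixing times of other chains are defined in the same way. We exclude a null set because neither lifts nor conductances can detect it.

\begin{defn}[$k$-step lift]
Let $\{X_t\}$ be a stationary chain with kernel $K$ and marginal $\pi$. Let $\widehat K$ be a kernel on a measurable space $\widehat\Omega$ with stationary distribution $\widehat\pi$, and let $\{\widehat X_t\}$ be the associated stationary chain. We call $\widehat K$ a \textit{$k$-step lift} of $K$ if, for some measurable $f:\widehat\Omega\to\Omega$,
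\[
\L\big(f(\widehat X_0),\dots,f(\widehat X_k)\big)=\L(X_0,\dots,X_k).
\]
We write $\widehat\tau_k$ for the infimum of the mixing times of all $k$-step lifts of $K$.
\end{defn}

A $1$-step lift is a lift in the sense of \cite{CLP,RS}. Since $K$ is a $k$-step lift of itself, $\widehat\tau_k\le\tau$.

Let $Q_k(dx,dy)=\pi(dx)K^k(x,dy)$. For $u>0$, define the \textit{conductance profile}
\[
\Phi_k(u):=\inf\Big\{\frac{Q_k(S,S^c)}{\pi(S)}\,:\,0<\pi(S)\le\min(u,\tfrac12)\Big\},
\]
with $\inf\emptyset=1$. It is nonincreasing in $u$, at most $1$, and constant for $u\ge\frac12$. We write $\Phi_k=\Phi_k(\frac12)$, and we drop the subscript when $k=1$. Finally, set
\[
\I_k(a):=\int_a^1\frac{du}{u\,\Phi_k(u)}.
\]
For $0<a\le\frac12$, monotonicity of the profile gives
\begin{equation}\label{EqI}
\frac{\log2}{\Phi_k}\le\I_k(a)\le\frac{\log(1/a)}{\Phi_k},\qquad\I_k(a/2)\le2\,\I_k(a).
\end{equation}

\subsection{Statement of Main Results}

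\begin{assumption}\label{Asm}
The reversible kernel $K$ has $\Phi>0$ and can be written as
\[
K(x,\cdot)=\alpha_x\delta_x+(1-\alpha_x)J(x,\cdot),
\]
where $x\mapsto\alpha_x\in[\frac12,1]$ is measurable and $J$ is a transition kernel satisfying $J(x,\cdot)\le\pi/\pi_*$ for all $x$ and some constant $\pi_*\in(0,1]$.
\end{assumption}

\begin{remark}
In \cite{RS}, $J(x,\cdot)$ is a mixture of normalized restrictions of $\pi$ to sets of measure at least $\pi_*$, so it satisfies this bound. We do not need the other regularity conditions of \cite{RS}. For an irreducible, reversible, $\frac12$-lazy finite chain, one may always take $\pi_*=\min_x\pi(x)$.
\end{remark}

\begin{thm}[Best $k$-Step Lift]\label{ThmMain}
Let $K$ satisfy Assumption \ref{Asm}. For every $k\ge1$,
\[
\min\Big(\tau,\frac{k}{8\Phi_k}\Big)\le\widehat\tau_k\le Ck\int_{\pi_*/2}^1\frac{du}{u\,\Phi_k(u)}.
\]
In particular, \eqref{EqIntro} holds.
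\end{thm}

The next result involves only one-step quantities.

\begin{thm}[Cost of $k$ Steps of Agreement]\label{ThmRoot}
Let $K$ satisfy Assumption \ref{Asm}. For every $k\ge1$,
\begin{equation}\label{EqRoot}
\frac1C\min\bigg(\tau,\sqrt{\frac{k\tau}{\log(2/\pi_*)}}\bigg)\le\widehat\tau_k\le C\int_{\pi_*/2}^1\min\bigg(\frac{\sqrt k}{\Phi(u)},\frac1{\Phi(u)^2}\bigg)\frac{du}u.
\end{equation}
In particular,
\begin{equation}\label{EqRoot2}
\widehat\tau_k\le\frac{C\sqrt k}{\Phi}\log\frac2{\pi_*}\le4C\sqrt k\,\log\Big(\frac2{\pi_*}\Big)\,\widehat\tau_1.
\end{equation}
\end{thm}

\begin{remark}
Two special cases of \eqref{EqRoot} are essentially known. For $k=1$, the lower bound is a version of the square-root bound of \cite{CLP,RS}, and it follows from standard warm-start estimates such as those of \cite{LoSi}. For $k\ge\Phi^{-2}$, the upper bound is the average conductance bound on $\tau$ of \cite{LK,MP}.

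The upper bound in \eqref{EqIntro} and the first bound in \eqref{EqRoot2} are attained up to constants for every $k$; see Appendix \ref{AppExp}. We do not know whether the logarithm is needed in the comparison of $\widehat\tau_k$ with $\widehat\tau_1$.
\end{remark}

\begin{example}\label{ExCircle}
Let $\Omega=\mathbb R/\mathbb Z$, let $0<c<\frac14$, and let $K(x,\cdot)=\frac12\delta_x+\frac12\mathrm{Unif}([x-c,x+c])$. This is Example 1 of \cite{RS}, and $\pi_*=2c$. We check in Appendix \ref{AppCircle} that our bounds match, so that
\[
\widehat\tau_k=\Theta\big(\min(\sqrt k/c,\;c^{-2})\big)
\]
uniformly in $k$ and $c$. Thus some speed-up persists as long as $k=o(c^{-2})$, that is, until the window of agreement is comparable to the mixing time. For $k=1$, the order is $1/c$, so the lower bound of order $1/(c\log c^{-1})$ in \cite{RS}, whose tightness is left open there, is not attained.
\end{example}

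The upper bounds rest on the following notion.

\begin{defn}[Steered walk]
A \textit{$k$-steered walk} of length $m$ is a sequence $(Y_0,\dots,Y_m)$ of $\Omega$-valued random variables such that $\L(Y_i)=\pi$ for all $i$ and, almost surely,
\[
\L(Y_{i+1}\mid Y_0,\dots,Y_i)\le2K^k(Y_i,\cdot),\qquad0\le i<m.
\]
Its \textit{transfer kernel} is $R(x,\cdot)=\L(Y_m\mid Y_0=x)$.
\end{defn}

From now on we write $A:=32/\pi_*$. We say that a pair $(n,a)$, with $n\ge0$ an integer and $0<a\le\frac12$, is \textit{admissible} if $\|K^n\lambda\|^2\le1/a$ for every probability density $\lambda\le A$. The pair $(0,1/A)$ is always admissible.

\begin{thm}[Conductance Bound for Steered Walks]\label{ThmSteer}
Let $K$ satisfy Assumption \ref{Asm}, let $k\ge1$, and let $(n,a)$ be admissible. There is a $k$-steered walk of length $2\le m\le C(n/k+\I_k(a))$ whose transfer kernel satisfies $\|R(x,\cdot)-\pi\|_{TV}\le\frac14$ for $\pi$-almost every $x$.
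\end{thm}

\section{Conductance Bound for Steered Walks}\label{SecSteer}

Assumption \ref{Asm} is in force for the rest of the paper.

\subsection{Preliminary Estimates}

Since $K$ is reversible and $\frac12$-lazy, its spectrum on $L^2(\pi)$ lies in $[0,1]$. Hence $Q_k(S,S^c)=\langle\one_S,(I-K^k)\one_S\rangle$, and therefore $\Phi_k(u)$, is nondecreasing in $k$. For bounded $v$, put
\[
\mathcal E_k(v):=\langle v,(I-K^k)v\rangle,\qquad\mathcal V_k(v):=\int|v(x)^2-v(y)^2|\,Q_k(dx,dy).
\]
The first lemma collects the usual steps in the proof of Cheeger's inequality (see \cite{LaSo}).

\begin{lemma}\label{LemCheeger}
Let $v$ be a bounded measurable function.
\begin{enumerate}
\item If $v\ge0$ and $\pi(v>0)\le u\le\frac12$, then $\mathcal V_k(v)\ge2\Phi_k(u)\|v\|^2$ and $\mathcal E_k(v)\ge\frac12\Phi_k(u)^2\|v\|^2$.
\item If $v\ge0$, then $\mathcal V_k(v)\ge2\Phi_k\operatorname{Var}_\pi(v)$.
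\item In all cases, $\mathcal E_k(v)\ge\frac12\Phi_k^2\operatorname{Var}_\pi(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By reversibility, $\mathcal V_k(v)=2\int_0^\infty Q_k(\{v^2>s\},\{v^2\le s\})\,ds$. This gives the first bound in (1). The second follows because $\mathcal V_k(v)^2\le8\mathcal E_k(v)\|v\|^2$, by Cauchy--Schwarz. Let $v_0$ be a median of $v$. For $v\ge0$, the same identity gives $\mathcal V_k(v)\ge2\Phi_k\int|v^2-v_0^2|\,d\pi$, and $|v^2-v_0^2|\ge(v-v_0)^2$. This proves (2). For (3), apply (1) to the positive and negative parts of $v-v_0$.
\end{proof}

\begin{lemma}[Warm start]\label{LemWarm}
If $t\ge4k/\Phi_k$, there is a kernel $F$ such that $F(x,\cdot)\le A\pi$ and $K^t(x,\cdot)\ge\frac{31}{32}F(x,\cdot)$ for $\pi$-almost every $x$.
\end{lemma}

\begin{proof}
If $\pi(\{x\})>\frac12$, then $K^t(x,\cdot)\le2\pi$ and we take $F(x,\cdot)=K^t(x,\cdot)$. Almost every other $x$ satisfies $\alpha_x^k\le1-\Phi_k$. If not, the exceptional points would contain a set $S$ with $0<\pi(S)\le\frac12$, and we would have $Q_k(S,S^c)\le\int_S(1-\alpha_x^k)\,\pi(dx)<\Phi_k\pi(S)$. So for almost every other $x$ we have $\alpha_x^t\le e^{-4}<\frac1{32}$. Decomposing at the first use of $J$ gives $K^t(x,\cdot)=\alpha_x^t\delta_x+(1-\alpha_x^t)F(x,\cdot)$, where $F(x,\cdot)$ is a mixture of the measures $JK^s(x,\cdot)\le\pi/\pi_*$.
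\end{proof}

\begin{lemma}\label{LemCount}
Let $\kappa:(0,1]\to(0,1]$ be nonincreasing. Let $\sigma\ge s_0\ge s_1\ge\dots>0$ satisfy $s_t\ge(1+\kappa(4/s_{t+1}))s_{t+1}$ whenever $s_{t+1}\ge8$. Then, for $u_0\in(0,1]$, we have $s_t<16/u_0$ as soon as
\[
t\ge3\int_{\min(u_0,4/\sigma)}^{u_0}\frac{du}{u\,\kappa(u)}.
\]
\end{lemma}

\begin{proof}
For $j\ge3$, the number of $t$ with $s_t\in[2^j,2^{j+1})$ is at most
\[
1+\frac1{\kappa(2^{2-j})}\le\frac2{\log2}\int_{2^{2-j}}^{2^{3-j}}\frac{du}{u\,\kappa(u)},
\]
and it is zero if $2^j>\sigma$. Sum over $j\ge j_0$, where $j_0$ is the least integer with $2^{3-j_0}\le u_0$, and note that $2^{j_0}<16/u_0$.
\end{proof}

\subsection{One Steered Step}

Fix $k$ and write $M=K^k$. The walk will carry a \textit{label} $Z$ with law $\zeta$ on a standard Borel space, and we steer it so that its position becomes independent of its label. Let $\mathcal D$ be the set of bounded densities, with respect to $\zeta\otimes\pi$, of couplings of $\zeta$ and $\pi$. For $\rho\in\mathcal D$ and $1\le p<\infty$, write
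\[
\rho_z:=\rho(z,\cdot),\qquad N_\rho(z):=\|\rho_z\|^2\ge1,\qquad\Psi_p(\rho):=\|N_\rho\|_{L^p(\zeta)}.
\]

\begin{lemma}\label{LemStep}
Fix $p\in[1,\infty)$, and let $(Z,X)$ have density $\rho\in\mathcal D$. One can draw $Y$ with $\L(Y\mid Z,X)\le2M(X,\cdot)$ so that $(Z,Y)$ has a density $h\in\mathcal D$ with $\Psi_p(h)\le\Psi_p(\rho)$, and so that the following hold.
\begin{enumerate}
\item If $\Psi_p(h)\ge8$, then $\Psi_p(\rho)\ge\big(1+\frac1{128}\Phi_k(4/\Psi_p(h))\big)\Psi_p(h)$.
\item If $p=1$, then $\Psi_1(\rho)-1\ge\big(1+\frac1{32}\Phi_k\big)(\Psi_1(h)-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: choice of the bias.} Let $\E$ denote expectation under the unsteered law
\[
P(dz,dx,dy)=\rho(z,x)\,\zeta(dz)\,Q_k(dx,dy)
\]
of $(Z,X,Y)$, and set
\[
\mathcal T:=\{b\in L^2(P):|b|\le1,\ \E[b\mid Z,X]=\E[b\mid X,Y]=0\}.
\]
For $b\in\mathcal T$, the measure $(1+b)P$ has the same $(Z,X)$ and $(X,Y)$ marginals as $P$. It corresponds to drawing $Y$ from $(1+b(Z,X,y))M(X,dy)\le2M(X,dy)$. Let $h^b$ be the resulting density of $(Z,Y)$. Then $h^b\le2\|\rho\|_\infty$ and $h^b\in\mathcal D$. The map $b\mapsto h^b$ is affine and continuous from $L^2(P)$ to $L^2(\zeta\otimes\pi)$. So $b\mapsto\Psi_p(h^b)^p$ is convex and continuous on the closed, bounded, convex set $\mathcal T$, and it attains its minimum. Let $h$ be the density at a minimizer.

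Define the bounded positive weight $w=N_h^{p-1}/\int N_h^{p-1}d\zeta$. Write $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_w$ for the inner product and norm of $L^2(w\zeta\otimes\pi)$, and let $\Delta:=\|\rho\|_w^2-\|h\|_w^2$. Since $\int N_\rho N_h^{p-1}d\zeta\le\Psi_p(\rho)\Psi_p(h)^{p-1}$ by H\"older's inequality, for $\kappa\ge0$ we have
\begin{equation}\label{EqHolder}
\Delta\ge\kappa\|h\|_w^2\quad\Longrightarrow\quad\Psi_p(\rho)\ge(1+\kappa)\Psi_p(h).
\end{equation}

\textit{Step 2: the optimality condition.} Put $H=w(Z)h(Z,Y)$. Differentiating $\Psi_p^p$ along the segment from $h$ to $h^b$ gives
\begin{equation}\label{EqOpt}
\|h\|_w^2\le\langle h,h^b\rangle_w=\E[(1+b)H],\qquad b\in\mathcal T.
\end{equation}
Under $P$, the variables $Z$ and $Y$ are conditionally independent given $X$. Therefore
\[
\Pi:=I-\E[\,\cdot\mid Z,X]-\E[\,\cdot\mid X,Y]+\E[\,\cdot\mid X]
\]
is the orthogonal projection onto the functions that are annihilated by both $\E[\,\cdot\mid Z,X]$ and $\E[\,\cdot\mid X,Y]$. Its norm on $L^\infty$ is at most $4$. So $b=-\frac14\Pi(\operatorname{sign}\Pi H)$ belongs to $\mathcal T$, and $\E[bH]=-\frac14\E|\Pi H|$. Define
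\[
D(x,y):=\int w(z)\big(\rho(z,x)-h(z,y)\big)^2\zeta(dz),\qquad B_1:=\E|\Pi H|,\qquad B_2:=\E D(X,Y).
\]
Expanding the square shows that $\E H=\frac12(\|\rho\|_w^2+\|h\|_w^2-B_2)$. Thus \eqref{EqOpt} gives
\begin{equation}\label{EqDelta}
\Delta\ge\tfrac12B_1+B_2.
\end{equation}
In particular, $\Psi_p(h)\le\Psi_p(\rho)$ by \eqref{EqHolder}.

\textit{Step 3: a gradient estimate.} The projection $\Pi$ annihilates functions of $Y$, so $B_1$ only controls the gradient of $h$ up to a term that is common to all labels. We identify this term. Let
\[
\theta(y):=\frac12\int w(z)h(z,y)^2\zeta(dz),\qquad g(z,y):=w(z)h(z,y)-\theta(y).
\]
Writing $g$ for $g(Z,Y)$ and $D$ for $D(X,Y)$, we have
\[
\E[g\mid X,Y]=\int w(z)\rho(z,X)h(z,Y)\,\zeta(dz)-\theta(Y)=\frac12\int w(z)\rho(z,X)^2\zeta(dz)-\frac12D.
\]
It follows that $\Pi H=\Pi g=g-\E[g\mid Z,X]+\frac12(D-\E[D\mid X])$, and so
\begin{equation}\label{EqGrad}
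\E\big|g-\E[g\mid Z,X]\big|\le B_1+B_2.
\end{equation}

For a constant $r\ge0$, define $v:=(g/w-r)_+$, which satisfies $0\le v\le h$. We claim that, for all $z,x,y,y'$,
\begin{equation}\label{EqPoint}
\begin{split}
w(z)|v_z(y)^2-v_z(y')^2|\le{}&4\rho_z(x)\,|g_z(y)-g_z(y')|\\
&+4w(z)\big(h_z(y)-\rho_z(x)\big)^2+4w(z)\big(h_z(y')-\rho_z(x)\big)^2.
\end{split}
\end{equation}
To see this, let $\bar h=\max(h_z(y),h_z(y'))$. If $\bar h\le2\rho_z(x)$, use $v_z(y)+v_z(y')\le4\rho_z(x)$ and $w(z)|v_z(y)-v_z(y')|\le|g_z(y)-g_z(y')|$. Otherwise, use $|v_z(y)^2-v_z(y')^2|\le\bar h^2\le4(\bar h-\rho_z(x))^2$.

Integrate \eqref{EqPoint} against $\zeta(dz)\pi(dx)M(x,dy)M(x,dy')$. By reversibility, $(y,y')$ has law $Q_{2k}$. Using \eqref{EqGrad} and then \eqref{EqDelta}, we obtain
\begin{equation}\label{EqKey}
\int w(z)\,\mathcal V_{2k}(v_z)\,\zeta(dz)\le8(B_1+B_2)+8B_2\le16\Delta.
\end{equation}

\textit{Step 4: proof of (1).} Let $s=\|h\|_w^2=\int N_h^p\,d\zeta/\int N_h^{p-1}d\zeta$. By H\"older's inequality, $s\ge\Psi_p(h)\ge8$. Take $r=s/4$. Markov's inequality gives $\pi(v_z>0)\le\pi(h_z>r)\le4/\Psi_p(h)\le\frac12$. Since $h$ has marginals $\zeta$ and $\pi$,
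\[
\langle v,h\rangle_w\ge\iint(wh-\theta-rw)\,h\,d\zeta\,d\pi=s-\frac s2-\frac s4=\frac s4,
\]
so $\|v\|_w^2\ge s/16$ by Cauchy--Schwarz. Now \eqref{EqKey}, Lemma \ref{LemCheeger}(1) and $\Phi_{2k}(\cdot)\ge\Phi_k(\cdot)$ give $16\Delta\ge2\Phi_k(4/\Psi_p(h))\,s/16$. Together with \eqref{EqHolder}, this proves (1).

\textit{Step 5: proof of (2).} Here $w=1$. Take $r=0$, so that $v=\frac12(g+|g|)$. Fix $y$ and integrate over $z$ only. From $\int h\,d\zeta=1$ and $\int h^2d\zeta=2\theta$, we get $\int g^2d\zeta=\theta^2$ and $\int hg\,d\zeta=\theta$. Hence $\int h|g|\,d\zeta\ge\theta\ge\int|g|\,d\zeta$, and therefore
\[
\int(h-1)v\,d\zeta\ge\frac12\int(h-1)g\,d\zeta=\frac12\int(h-1)^2d\zeta.
\]
Next integrate over $y$. Since $h_z-1$ has mean zero under $\pi$, we may subtract from $v_z$ its mean under $\pi$. Cauchy--Schwarz then gives
\[
\int\operatorname{Var}_\pi(v_z)\,\zeta(dz)\ge\frac14\iint(h-1)^2\,d\zeta\,d\pi=\frac14(\Psi_1(h)-1).
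\]
By \eqref{EqKey} and Lemma \ref{LemCheeger}(2), $16\Delta\ge\frac12\Phi_k(\Psi_1(h)-1)$. Since $\Delta=\Psi_1(\rho)-\Psi_1(h)$, this proves (2).
\end{proof}

\subsection{Proof of Theorem \ref{ThmSteer}}

We build two steered walks. The first produces a bounded $L^2$ norm from any warm start, and the second finishes the mixing. Both begin in the same way.

Let $m_0=\lceil4/\Phi_k\rceil$. By Lemma \ref{LemWarm}, we may write $M^{m_0}=\frac{31}{32}F+\frac1{32}F'$ almost everywhere, for kernels $F,F'$ with $F(x,\cdot)\le A\pi$. Draw $Y_0\sim\pi$ and an independent coin. With probability $\frac{31}{32}$, set $Z=Y_0$ and draw $Y_{m_0}$ from $F(Y_0,\cdot)$. Otherwise, set $Z=*$, an extra symbol, and draw $Y_{m_0}$ from $F'(Y_0,\cdot)$. Fill in $Y_1,\dots,Y_{m_0-1}$ from the bridge of $M$, so that $(Y_0,\dots,Y_{m_0})$ is a stationary $M$-chain. The label has law $\zeta=\frac{31}{32}\pi+\frac1{32}\delta_*$.

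Given any value of $Z$, the density of $Y_{m_0}$ is at most $A$. For $Z=*$, this holds because $\pi F'\le32\pi$. Take $\lceil n/k\rceil$ further steps of $M$. By admissibility, the label and the position now have a joint density $\rho\in\mathcal D$ with $N_\rho\le1/a$.

From here on, draw each step as in Lemma \ref{LemStep}, using only the label and the current position. The bound by $2M$ survives averaging over the label, so the positions form a $k$-steered walk. If $h$ is the joint density of the label and the final position, the transfer kernel satisfies
\begin{equation}\label{EqTransfer}
R(z,dy)\ge\tfrac{31}{32}\,h(z,y)\,\pi(dy)\qquad\text{for $\pi$-almost every }z.
\end{equation}

For the first walk, take $p=\log_2(2A)$. By Lemma \ref{LemStep}(1) and Lemma \ref{LemCount} with $u_0=1$, after $\lceil384\,\I_k(a)\rceil$ steered steps we reach a density $h^{(1)}$ with $\Psi_p(h^{(1)})\le16$. For the second walk, take $p=1$. The same number of steps gives $\Psi_1\le16$. By Lemma \ref{LemStep}(2), another $14\lceil32/\Phi_k\rceil$ steps give a density $h^{(2)}$ with $\Psi_1(h^{(2)})-1\le2^{-10}$.

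Now run $m_0$ steps of $M$, then the first walk, and then the second. Each part is drawn conditionally on its starting point and otherwise independently of the past. The result is a $k$-steered walk, and by \eqref{EqI} its length is at most $C(n/k+\I_k(a))$.

Start this walk at $x$. Let $\lambda_0\le A$ be the density of $F(x,\cdot)$, and define $\lambda_i=\int\lambda_{i-1}(z)h^{(i)}_z\,\pi(dz)$ for $i=1,2$. By \eqref{EqTransfer}, for almost every $x$ the law of the endpoint dominates $(31/32)^3\lambda_2\pi$. Using $\pi\le2\zeta$ and Jensen's inequality, with $p=\log_2(2A)$,
\[
\|\lambda_1\|^2\le\int\lambda_0N_{h^{(1)}}\,d\pi\le\Big(\int\lambda_0N_{h^{(1)}}^p\,d\pi\Big)^{1/p}\le(2A)^{1/p}\cdot16=32.
\]
By Cauchy--Schwarz,
\[
\|\lambda_2-1\|\le\int\lambda_1(z)\,\|h^{(2)}_z-1\|\,\pi(dz)\le\sqrt{32}\,\sqrt{2\cdot2^{-10}}=\frac14.
\]
So the law of the endpoint is within $\frac3{32}+\frac18<\frac14$ of $\pi$ in total variation. \qed

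\section{Best $k$-Step Lifting Bound}\label{SecLift}

\subsection{A General Form of the Upper Bounds}

Both upper bounds will be derived from the following result.

\begin{thm}\label{ThmGen}
Let $K$ satisfy Assumption \ref{Asm}, let $k\ge1$, and let $(n,a)$ be admissible. Then $\widehat\tau_k\le C(n+k\,\I_k(a))$.
\end{thm}

Theorem \ref{ThmGen} is immediate from Theorem \ref{ThmSteer} and the next proposition.

\begin{prop}\label{PropLift}
Suppose that a $k$-steered walk of length $m\ge2$ has a transfer kernel with $\|R(x,\cdot)-\pi\|_{TV}\le\frac14$ for $\pi$-almost every $x$. Then $K$ has a $k$-step lift that is within $\frac14$ of stationarity after $534\,km$ steps, from every starting state.
\end{prop}

\subsection{Proof of Proposition \ref{PropLift}}

Put $T=km$. We first cancel the bias of the steered walk on every short window.

\begin{lemma}\label{LemGlue}
There is a probability measure $\mu$ on $\Omega^{T+1}$ under which any $k+1$ consecutive coordinates have law $\L(X_0,\dots,X_k)$, and such that
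\[
\mu(\omega_T\in\cdot\mid\omega_0=x)\ge\tfrac14R(x,\cdot)\qquad\text{for $\pi$-almost every }x.
\]
\end{lemma}

\begin{proof}
Let $P_3=\L(X_0,X_k,X_{2k})$, and let $\mu_i=\L(Y_i,Y_{i+1},Y_{i+2})$ for $0\le i\le m-2$. The definition of a steered walk gives $\mu_i\le4P_3$. Hence $\nu_i:=\frac13(4P_3-\mu_i)$ is a probability measure, and its one-dimensional marginals are $\pi$. The last two coordinates under $\nu_i$ and the first two under $\nu_{i+1}$ have the same law, namely $\frac13(4Q_k-\L(Y_{i+1},Y_{i+2}))$. So there is a measure $\nu$ on $\Omega^{m+1}$ whose consecutive triples have the laws $\nu_i$. To construct it, start from $\nu_0$ and draw each further coordinate from the appropriate conditional law given the previous two.

Under $\frac14\L(Y_0,\dots,Y_m)+\frac34\nu$, every consecutive triple has law $P_3$. Draw $(\omega_0,\omega_k,\dots,\omega_{mk})$ from this mixture, and join successive points by conditionally independent $K$-bridges of length $k$. Any two adjacent blocks then have law $\L(X_0,\dots,X_{2k})$, and every window of $k$ steps lies inside two adjacent blocks. The last claim holds because $\omega_0$ has law $\pi$ under both components of the mixture.
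\end{proof}

Let $\Gamma(x,\cdot)$ be a version of $\mu(\,\cdot\mid\omega_0=x)$ that is supported on paths starting at $x$. Let $R'(x,\cdot)$ be the law of $\omega_T$ under $\Gamma(x,\cdot)$. For $x,x'$ outside a null set, we have $\|R(x,\cdot)-R(x',\cdot)\|_{TV}\le\frac12$, and so by Lemma \ref{LemGlue}
\begin{equation}\label{EqOverlap}
\|R'(x,\cdot)-R'(x',\cdot)\|_{TV}\le\tfrac78.
\end{equation}
On the null set, redefine $\Gamma(x,\cdot)$ so that $(\omega_1,\dots,\omega_T)$ has the same law as under $\Gamma(x_0,\cdot)$, for a fixed $x_0$ outside that set. Then \eqref{EqOverlap} holds for all $x,x'$.

\textit{The lift.} Let $\widehat\Omega=\Omega\sqcup(\Omega^{T+1}\times\{1,\dots,T-1\})$, with $f(x)=x$ and $f(\omega,j)=\omega_j$. The chain moves as follows.
\begin{enumerate}
\item From $x\in\Omega$, with probability $1-1/T$ it takes a step of $K$. Otherwise it draws $\omega\sim\Gamma(x,\cdot)$ and moves to $(\omega,1)$.
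\item From $(\omega,j)$, it moves to $(\omega,j+1)$ if $j<T-1$, and to $\omega_T\in\Omega$ if $j=T-1$.
\end{enumerate}
Since $\omega_0$ and $\omega_T$ have law $\pi$ under $\mu$, the measure equal to $\pi$ on $\Omega$ and to $\mu/T$ on each layer $\Omega^{T+1}\times\{j\}$ is invariant. Let $\widehat\pi$ be its normalization.

\textit{The $k$-step property.} Start the chain from $\widehat\pi$. Define its clock to be $0$ on $\Omega$ and $j$ on layer $j$. The clock evolves independently of the sampled points and paths, so we may condition on its values at times $0,\dots,k$. The sequence $f(\widehat X_0),\dots,f(\widehat X_k)$ is then a concatenation of pieces, each with at most $k$ steps. The first piece is either a point with law $\pi$ or a window of a path with law $\mu$, and so it has the law of the stationary $K$-chain. Each later piece is a step of $K$ or an initial segment of a path drawn from $\Gamma$ at the current point. By induction the current point has law $\pi$, so by Lemma \ref{LemGlue} this piece is, given the past, a path of the $K$-chain. Thus the whole sequence has law $\L(X_0,\dots,X_k)$.

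\textit{Mixing.} From any state $\widehat x$, the chain first lies in $\Omega$ at a deterministic time $t_0<T$. For $T\le s<2T$, let $E_s$ be the event that it takes steps of $K$ from time $t_0$ to time $s$, and then draws a path. These events are disjoint, and $\P(E_s)\ge T^{-1}(1-1/T)^{2T}\ge1/(16T)$. Given $E_s$, the state at time $s+T$ lies in $\Omega$ and has law $\beta_{\widehat x,s}R'$ for some probability measure $\beta_{\widehat x,s}$. Therefore
\[
\widehat K^{3T}(\widehat x,\cdot)\ge\frac1{16T}\sum_{s=T}^{2T-1}\beta_{\widehat x,s}R'\,\widehat K^{2T-s}.
\]
By \eqref{EqOverlap}, the measures $\beta_{\widehat x,s}R'$ for two different starting states have a common part of mass at least $\frac18$. So any two of the measures $\widehat K^{3T}(\widehat x,\cdot)$ are within $\frac{127}{128}$ in total variation. Since $(127/128)^{178}<\frac14$, the chain is within $\frac14$ of $\widehat\pi$ at time $534\,T$. \qed

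\section{Derivation of Theorems \ref{ThmMain} and \ref{ThmRoot} from Theorem \ref{ThmGen}}\label{SecDerive}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
The upper bound follows from Theorem \ref{ThmGen} with $(n,a)=(0,\pi_*/32)$, together with \eqref{EqI}.

For the lower bound, consider a $k$-step lift with mixing time $\widehat\tau<\infty$. For $t\ge\widehat\tau$ and measurable $S,S'\subset\Omega$, its stationary chain satisfies
\begin{equation}\label{EqMixed}
\big|\P[f(\widehat X_0)\in S,\ f(\widehat X_t)\in S']-\pi(S)\pi(S')\big|\le\tfrac14\pi(S).
\end{equation}
If $\widehat\tau\le k$, take $t=\widehat\tau$. The probability in \eqref{EqMixed} is then $Q_t(S,S')$. Varying $S$ shows that $|K^t(x,S')-\pi(S')|\le\frac14$ for almost every $x$. This holds simultaneously for all $S'$ in a countable generating algebra, so $\tau\le\widehat\tau$.

In general, let $q=\lceil\widehat\tau/k\rceil$ and $0<\pi(S)\le\frac12$. By \eqref{EqMixed} with $t=qk$, and a union bound over the $q$ blocks of $k$ steps,
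\[
\tfrac14\pi(S)\le\P[f(\widehat X_0)\in S,\ f(\widehat X_{qk})\notin S]\le q\,Q_k(S,S^c).
\]
Hence
\begin{equation}\label{EqBottle}
\lceil\widehat\tau/k\rceil\ge\frac1{4\Phi_k}.
\end{equation}
If $\widehat\tau>k$, the left side is at most $2\widehat\tau/k$, and so $\widehat\tau\ge k/(8\Phi_k)$. Finally, \eqref{EqIntro} follows from the two bounds, \eqref{EqI} and $\widehat\tau_k\le\tau$.
\end{proof}

For Theorem \ref{ThmRoot} we need the inequality of Kwok and Lau \cite{KL}. They work with finite regular graphs, so we include a proof for our setting.

\begin{lemma}\label{LemPower}
For all $k\ge1$ and $u>0$, we have $\Phi_k(u)\ge\frac1{54}\min\big(1,\sqrt k\,\Phi(2u)\big)$.
\end{lemma}

\begin{proof}
Let $0<\pi(S)\le\min(u,\frac12)$ and $\epsilon=Q_k(S,S^c)$. We may assume that $\epsilon\le\pi(S)/12$. Put $G=K^k\one_S$, so that $\int|G-\one_S|\,d\pi=2\epsilon$. Since $k\,s^{2k}(1-s)\le1-s^k$ on $[0,1]$, the spectral theorem gives $\mathcal E_1(G)\le\epsilon/k$.

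Let $S_r=\{G>r\}$. For $\frac13<r<\frac23$, Markov's inequality gives $\pi(S_r\triangle S)\le6\epsilon\le\pi(S)/2$. So $S_r$ and its complement both have measure at least $\pi(S)/2$, and $\pi(S_r)\le2u$. It follows that $2Q_1(S_r,S_r^c)\ge\Phi(2u)\pi(S)$. Writing $\delta=|G(x)-G(y)|$, and using that $r(1-r)$ is $1$-Lipschitz on $[0,1]$,
\[
\frac2{27}\Phi(2u)\pi(S)\le\int_0^1r(1-r)\,2Q_1(S_r,S_r^c)\,dr\le\int\delta\,\big(G(x)(1-G(x))+\delta\big)\,Q_1(dx,dy).
\]
Now $\int\delta^2dQ_1\le2\epsilon/k$, and $\|G(1-G)\|^2\le\int|G-\one_S|\,d\pi=2\epsilon$. By Cauchy--Schwarz, the right side is at most $2\epsilon/\sqrt k+2\epsilon/k\le4\epsilon/\sqrt k$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRoot}]
Lemma \ref{LemWarm}, followed by Lemma \ref{LemCheeger}(3) for the kernel $K^k$, gives $\tau\le Ck\log(2/\pi_*)/\Phi_k^2$. Substituting the resulting bound on $k/\Phi_k$ into Theorem \ref{ThmMain} proves the lower bound in \eqref{EqRoot}.

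For the upper bound, let $\mathcal J$ be the integral in \eqref{EqRoot} with its lower limit replaced by $\pi_*/8=4/A$. The minimum in the integrand is nondecreasing in $u$, and constant for $u\ge\frac12$. So this change increases the integral by a factor of at most $3$, and it is enough to show that $\widehat\tau_k\le C\mathcal J$. Note that $\mathcal J\ge\log2$. Let
\[
u_0:=\sup\Big(\{\pi_*/8\}\cup\{u\in(0,1]:\sqrt k\,\Phi(u)\ge1\}\Big).
\]
The minimum equals $\Phi(u)^{-2}$ on $(\pi_*/8,u_0)$ and $\sqrt k/\Phi(u)$ on $(u_0,1)$. We use the unsteered chain on the first range of scales, and steering on the second.

The unsteered estimate is the standard one from \cite{GMT}. Let $\lambda$ be a bounded probability density with $s=\|\lambda\|^2\ge8$, and let $v=(\lambda-s/4)_+$. Then $\pi(v>0)\le4/s$ and $\|v\|^2\ge s/2$. By Lemma \ref{LemCheeger}(1),
\[
\|\lambda\|^2-\|K\lambda\|^2\ge\mathcal E_1(\lambda)\ge\mathcal E_1(v)\ge\tfrac14\Phi(4/s)^2s.
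\]
Thus, for any probability density $\lambda\le A$, Lemma \ref{LemCount} applies to $s_t=\|K^t\lambda\|^2$ with $\kappa(u)=\Phi(u)^2/4$. It shows that $(n,u_0/16)$ is admissible, where
\[
n=\bigg\lceil12\int_{\pi_*/8}^{u_0}\frac{du}{u\,\Phi(u)^2}\bigg\rceil\le C\mathcal J.
\]

Suppose first that $\sqrt k\,\Phi\ge1$. Then $u_0=1$ and $\mathcal J\ge\Phi^{-2}\log2$. Lemma \ref{LemWarm} with $k=1$, admissibility and Lemma \ref{LemCheeger}(3) give
\[
\widehat\tau_k\le\tau\le\lceil4/\Phi\rceil+n+C\Phi^{-2}\le C\mathcal J.
\]

Otherwise, $u_0\le\frac12$. For $u>u_0$, Lemma \ref{LemPower} gives $k/\Phi_k(u)\le54\sqrt k/\Phi(2u)$. By \eqref{EqI} and a change of variables,
\[
k\,\I_k(u_0/16)\le16k\,\I_k(u_0)\le C\sqrt k\int_{2u_0}^2\frac{du}{u\,\Phi(u)}\le2C\sqrt k\,\I_1(u_0)\le2C\mathcal J.
\]
Theorem \ref{ThmGen} now completes the proof of \eqref{EqRoot}. Finally, \eqref{EqRoot2} follows from $\Phi(u)\ge\Phi$ and from \eqref{EqBottle} with $k=1$.
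\end{proof}

\appendix

\section{Sharpness on Discrete Spaces}\label{AppExp}

Fix a family of $3$-regular graphs with edge expansion at least some constant $\eta>0$. Constants in this appendix may depend on $\eta$. Take a graph in this family with $N$ vertices, where $N$ is large, and replace each edge by a path of $\ell$ edges, where $2\le\ell\le N$. We call the original vertices \textit{branch vertices}. Let $K$ be the $\frac12$-lazy simple random walk on the new graph. With $\pi_*=\min_x\pi(x)=2/(3N\ell)$, we have $\log(2/\pi_*)=\Theta(\log N)$. We show that
\begin{equation}\label{EqExp}
\widehat\tau_k=\Theta(\sqrt k\,\ell\log N),\qquad1\le k\le\ell^2,
\end{equation}
and that this is the order of the upper bound in \eqref{EqIntro} and of the first bound in \eqref{EqRoot2}.

Let $S$ be a set of vertices with edge boundary $\partial S$. After taking the complement if necessary, $S$ contains at most $N/2$ branch vertices. By expansion, it then contains at most $|\partial S|/\eta$ of them. Every vertex of $S$ lies on a subdivided edge that has an endpoint in $S$ or contains an edge of $\partial S$. Hence $|S|\le(\ell+1)(3/\eta+1)|\partial S|$, which gives $\Phi\ge1/(C\ell)$. By Lemma \ref{LemPower}, $\Phi_k\ge\sqrt k/(C\ell)$ for $k\le\ell^2$. Both of the bounds in question are therefore $O(\sqrt k\,\ell\log N)$.

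It remains to prove the lower bound in \eqref{EqExp}. Let $d$ be the graph distance. Follow the stationary walk on the universal covering tree, and let $D_t\ge d(X_0,X_t)$ be its distance from its starting point in that tree. The function $\varphi(r)=\sqrt{r^2+k}$ is even and $1$-Lipschitz, and $\varphi''\le k^{-1/2}$. So the expected increment of $\varphi(D_t)$ is at most $\frac14k^{-1/2}$ at a vertex of degree two, and at most $\frac12$ at a branch vertex. The branch vertices have stationary mass $1/\ell$. For $k\le\ell^2$, it follows that
\[
\E\,d(X_0,X_k)\le\sqrt k+\frac{\sqrt k}4+\frac k{2\ell}\le2\sqrt k.
\]

Let $j=\lfloor\frac12\log_2N\rfloor$. A ball of radius $j\ell$ meets at most $C2^j$ subdivided edges, so its stationary mass is at most $C/\sqrt N\le\frac12$. Consider a $k$-step lift with mixing time $\widehat\tau$, and let $q=\lceil\widehat\tau/k\rceil$. In stationarity, $d(f(\widehat X_0),f(\widehat X_{qk}))>j\ell$ with probability at least $\frac14$. The triangle inequality over $q$ blocks gives $2q\sqrt k\ge j\ell/4$. For large $N$ this forces $q\ge2$, and so $\widehat\tau\ge qk/2\ge\sqrt k\,j\ell/16$. This proves \eqref{EqExp}.

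\section{Bounds for the Walk on the Circle}\label{AppCircle}

Let $K$ be the kernel of Example \ref{ExCircle}, and write $|S|$ for Lebesgue measure. Fix $S$ with $0<|S|\le\frac12$, and put $\sigma(r)=|S\triangle(S+r)|$. Then
\[
Q_1(S,S^c)=\frac1{4c}\int_0^c\sigma(r)\,dr,
\]
and $\sigma(jr)\le j\sigma(r)$ for integers $j\ge1$. Take $j=\lceil4|S|/c\rceil$ and $L=jc\ge4|S|$. Since $\int_0^1|S\cap(S+r)|\,dr=|S|^2$,
\[
Q_1(S,S^c)\ge\frac1{4jL}\int_0^L\sigma(r)\,dr\ge\frac1{4j}\Big(2|S|-2|S|^2\,\frac{L+1}L\Big)\ge\frac{|S|}{8j}.
\]
So $1/\Phi(u)\le8+32u/c\le40u/c$ for $u\ge c=\pi_*/2$. Theorem \ref{ThmRoot} now gives $\widehat\tau_k\le C\min(\sqrt k/c,c^{-2})$.

For the reverse inequality, let $S$ be a half circle, and let $W_k$ be the sum of $k$ increments of the walk, viewed as real numbers. Then $Q_k(S,S^c)\le\E|W_k|\le c\sqrt{k/6}$, so $\Phi_k\le c\sqrt k$ for every $k$. Since $\Phi_\tau\ge\frac14$, this also shows that $\tau\ge1/(16c^2)$. By Theorem \ref{ThmMain},
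\[
\widehat\tau_k\ge\min\Big(\frac1{16c^2},\frac{\sqrt k}{8c}\Big).
\]

\end{document}
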